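# A Short Proof of Younes's Theorem on the Likelihood of Imperfectly Observed Gibbsian Fields

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a homogeneous Gibbsian field on $\mathbf Z^2$, with finite state space and bounded range, observed through a function applied site by site. Younes found the almost sure limit of the normalized second derivative of the log-likelihood, when the potential is twice continuously differentiable in the parameter and both the true and the current parameter satisfy the Dobrushin–Simon condition. We give a short, self-contained proof. Observations and edge conditions are treated as points of one compact space, and the second derivative becomes an exact sum of translates of one continuous function on that space.

## 1. Introduction

The main theorem of Younes [11, Theorem 3] describes the curvature of the log-likelihood of an imperfectly observed Gibbsian field on large domains, under the Dobrushin–Simon condition. It bears on the stability of his estimation algorithm and gives the limiting Fisher information.

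His proof, the only one we know, proceeds by successive approximations. The energy is replaced by a homogeneous sum, finite-volume expectations by infinite-volume ones, and likewise for covariances. The errors are bounded for the law of the hidden field, and the argument is then repeated for its conditional law. This rests on a mixing theorem, a comparison proposition and its corollary, all stated there without full proofs, and on the ergodic theorem.

We avoid these replacements. Observing a site, fixing it as part of an edge condition, and conditioning on it are the same operation: each restricts the set of values allowed at that site. Families of such restrictions form a compact space. On this space there is a single continuous function $g$ whose translates add up, *with no error term*, to the second derivative of every log-partition function that occurs. The theorem is then a law of large numbers for $g$. The only estimate on Gibbs laws that we need is one coupling lemma, which we prove. Chebyshev's method replaces the ergodic theorem.

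Several ingredients are borrowed. The coupling argument is that of Dobrushin [4] and of Dobrushin and Shlosman [5], with the one-site bound of Simon [9]. Younes [11, Sect. 2.4] noticed that Simon's condition survives a restriction of the state spaces. Külske and Opoku [7] used a Dobrushin condition, uniform in the observation, to obtain continuity with respect to that observation. For perfectly observed fields, Künsch [8] derived the second derivative of the pressure from a covariance estimate. For hidden Markov chains, the second derivative is classically approximated by a stationary sum (Baum and Petrie [1], Bickel, Ritov and Rydén [2], Douc, Moulines and Rydén [6]). Consistency of the estimator, which we do not discuss, is treated by Comets and Gidas [3]. Our contribution is the exact formula (9) below and the reduction of the theorem to the continuity of $g$.

Section 2 gives the model and two lemmas. The theorem is stated and proved in Sect. 3.

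## 2. Random Fields

### 2.1. Generalities

Let $F$ and $G$ be finite sets and $b$ a map from $F$ onto $G$. The hidden field $X$ takes its values in $F^{\mathbf Z^2}$, and the observed field is $Y=(b(X_s))_s$. We write $|s|$ for the maximum norm on $\mathbf Z^2$ and $d$ for the associated distance, and put
$$D_n=\{s:|s|\le n\},\qquad (T_sx)_t=x_{s+t}.$$
A function is *$V$-local* if it depends only on the coordinates in the finite set $V$, and *local* if it is $V$-local for some $V$. The supremum norm is written $\|\cdot\|$.

For each nonempty finite set $C$ we are given a $C$-local function $\lambda_C(\theta,\cdot)$, where $\theta$ ranges over an open subset of a Euclidean space. A law is *Gibbsian for $\theta$* if, for every finite $D$, the conditional law of $X_D$ given $X_{D^c}=x'$ is
$$\pi_\theta(x_D|x')\propto\exp\big(-\Lambda_D(\theta,x_D\cdot x')\big),\qquad \Lambda_D=\sum_{C\cap D\ne\emptyset}\lambda_C .$$

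### 2.2. Assumptions

The following is assumed throughout, as in [11].

**Assumption 1.**

i) For some integer $\gamma\ge1$ and all $\theta$, $\lambda_C(\theta,\cdot)=0$ whenever $\operatorname{diam}C\ge\gamma$.

ii) $\lambda_{C+s}(\theta,x)=\lambda_C(\theta,T_sx)$ for all $C$, $s$, $\theta$, $x$.

iii) Each $\lambda_C(\theta,x)$ is twice continuously differentiable in $\theta$.

In ii) we have placed the shift so that both sides depend on the same coordinates. Gibbsian laws exist under Assumption 1, by compactness.

We call $\theta$ *admissible* if it satisfies the Dobrushin–Simon condition: for some $\alpha\in(0,1)$,
$$\sum_{C\ni0}(|C|-1)\,\|\lambda_C(\theta,\cdot)\|\le\alpha^\gamma. \tag{1}$$
This is condition (27) of [11], called Dobrushin's condition in the theorem there. For the rest of Sect. 2, an admissible $\theta$ is fixed and left out of the notation.

### 2.3. Constraints and Mixing

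A *constraint* is a family $A=(A_s)_{s\in\mathbf Z^2}$ of nonempty subsets of $F$. With the product topology, the constraints form a compact metrizable space $\mathscr A$, on which the shifts act by $(T_sA)_t=A_{s+t}$.

We call $A$ *finite* if $A_s$ is a singleton for all $s$ outside some finite set $D$. The finite constraints are dense in $\mathscr A$. For such an $A$, let $\mu_A$ be the law proportional to $e^{-\Lambda_D}$ on the finite set $\Omega_A=\prod_sA_s$. It does not depend on the choice of $D$, because enlarging $D$ adds to $\Lambda_D$ terms that are constant on $\Omega_A$. We write $E_A$ and $\operatorname{Cov}_A$ for expectation and covariance under $\mu_A$. Assumption 1 ii) gives
$$E_A(f\circ T_s)=E_{T_sA}(f). \tag{2}$$

**Lemma 1.** *Let $A$ and $B$ be finite constraints, and put $\Delta=\{s:A_s\ne B_s\}$. If $f$ is $V$-local and $h$ is $W$-local, then*
$$|E_Af-E_Bf|\le2|V|\,\|f\|\,\alpha^{d(V,\Delta)}, \tag{3}$$
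$$|\operatorname{Cov}_A(f,h)|\le2|V|\,\|f\|\,\|h\|\,\alpha^{d(V,W)}. \tag{4}$$

*Proof.* Two laws on the same finite set, proportional to $e^{-u}$ and $e^{-v}$, are at total variation distance at most $\frac12\|u-v\|$. Indeed, under the law proportional to $e^{-u-\tau(v-u)}$, the derivative in $\tau$ of the probability of an event $U$ is $-\operatorname{Cov}(1_U,v-u)$. By the Cauchy–Schwarz inequality, its modulus is at most $\frac12\|u-v\|$. The two laws can therefore be coupled so as to disagree with probability at most $\frac12\|u-v\|$.

We may assume $\Delta\neq\emptyset$. For a coupling $(x,z)$ of $\mu_A$ and $\mu_B$, let $p_t$ be the probability that $x_t\ne z_t$. Choose a coupling that minimizes $\sum_{t\notin\Delta}p_t$. This is possible because the couplings form a compact set and only finitely many sites can contribute to the sum.

Fix $s\notin\Delta$. The conditional laws of $\mu_A$ and $\mu_B$ at $s$, given the other coordinates of $x$ and of $z$ respectively, live on the same set $A_s=B_s$. Their energies differ by at most
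$$2\sum_{C\ni s}\|\lambda_C\|\sum_{t\in C\setminus\{s\}}1_{x_t\ne z_t}.$$
Redraw $(x_s,z_s)$ from these two laws, coupled as above. The result is again a coupling of $\mu_A$ and $\mu_B$, and $p_t$ is unchanged for $t\ne s$. By minimality $p_s$ has not decreased, so that, by (1),
$$p_s\le\sum_{C\ni s}\|\lambda_C\|\sum_{t\in C\setminus\{s\}}p_t\le\alpha^\gamma\max_{|t-s|\le\gamma}p_t .$$
Starting from any site $s$, this inequality can be applied $\lceil d(s,\Delta)/\gamma\rceil$ times. Hence $p_s\le\alpha^{d(s,\Delta)}$. Since $|E_Af-E_Bf|\le2\|f\|\sum_{s\in V}p_s$, we obtain (3).

Conditioning $\mu_A$ on $x_W$ gives the law $\mu_B$, where $B_s=\{x_s\}$ on $W$ and $B_s=A_s$ elsewhere. So (4) follows from (3) and the identity
$$\operatorname{Cov}_A(f,h)=E_A\big[h\,(E_A(f|x_W)-E_Af)\big].\qquad\square$$

By (3), for each local $f$ the map $A\mapsto E_Af$ is uniformly continuous on the finite constraints. It therefore has a unique continuous extension to $\mathscr A$, for which we keep the same notation. We put $\operatorname{Cov}_A(f,h)=E_A(fh)-E_Af\,E_Ah$. By continuity, *(2) and (4) hold for every $A\in\mathscr A$.*

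### 2.4. The Conditional Law

Let $\mathbf F$ be the constraint whose sets all equal $F$. For $y\in G^{\mathbf Z^2}$, let $\mathbf F(y)=(b^{-1}(y_s))_s$. When $b$ is constant, $\mathbf F(y)=\mathbf F$.

**Lemma 2.** *If the law of $X$ is Gibbsian for $\theta$ and $f$ is local, then*
$$\mathbf E(f(X)|Y)=E_{\mathbf F(Y)}f\quad\text{a.s.},\qquad \mathbf Ef(X)=E_{\mathbf F}f .$$

*Proof.* Let $B^n$ be the constraint equal to $\mathbf F(Y)$ on $D_n$ and to $\{X_s\}$ at each $s\notin D_n$. The conditional law of $X$ given $(Y_{D_n},X_{D_n^c})$ is $\mu_{B^n}$. These variables determine $Y$, so
$$\mathbf E(f(X)|Y)=\mathbf E(E_{B^n}f\,|\,Y).$$
Since $B^n\to\mathbf F(Y)$, the first formula follows by continuity and dominated convergence. The second is the case of a constant $b$. $\square$

Thus there is only one Gibbsian law $P_\theta$, and it is homogeneous by (2). We write $\mathbf E_\theta$ and $\operatorname{Cov}_\theta$ for its expectation and covariance.

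Conditional expectations given $Y=y$ will always mean the version $E_{\mathbf F(y)}$, which is defined for every $y$. A version must be specified because we shall integrate it under a different parameter. Ours is the limit of the finite-volume laws with state spaces $b^{-1}(y_s)$, so it is the one used in [11, Sect. 2.4].

## 3. The Limit of the Second Derivative

### 3.1. Notations

Primes on functions denote derivatives in $\theta$. Covariances of vectors are matrices, and Lemma 1 is applied to them entry by entry. With the lexicographic order on $\mathbf Z^2$, put
$$\beta(\theta,x)=\sum_{\max C=0}\lambda_C(\theta,x).$$
This function is $D_\gamma$-local, and $\beta\circ T_s=\sum_{\max C=s}\lambda_C$.

Given an edge condition $x'\in F^{D^c}$, the likelihood of the observation on $D$ and its normalized second derivative are
$$\psi_\theta(y_D|x')=\sum_{x_D\in\prod_{s\in D}b^{-1}(y_s)}\pi_\theta(x_D|x'),\qquad L_D(\theta)=\frac1{|D|}\frac{d^2}{d\theta^2}\log\psi_\theta(y_D|x').$$

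### 3.2. Theorem

**Theorem** (Younes). *Let Assumption 1 hold and let $\theta_*$ be admissible. For $P_{\theta_*}$-almost every $x$, the following holds with $y=(b(x_s))_s$. For every admissible $\theta$ and every choice of edge conditions outside the squares $D_n$,*
$$L_{D_n}(\theta)\longrightarrow-I(\theta,\theta_*)+S(\theta,\theta_*),$$
*where, with $\beta'$ and $\beta''$ evaluated at $\theta$,*
$$I(\theta,\theta_*)=\sum_{k\in\mathbf Z^2}\operatorname{Cov}_\theta(\beta',\beta'\circ T_k)-\sum_{k\in\mathbf Z^2}\mathbf E_{\theta_*}\big[\operatorname{Cov}_\theta(\beta',\beta'\circ T_k|Y)\big], \tag{5}$$
$$S(\theta,\theta_*)=\mathbf E_\theta(\beta'')-\mathbf E_{\theta_*}\big[\mathbf E_\theta(\beta''|Y)\big]. \tag{6}$$
*The series converge absolutely. For $\theta=\theta_*$, the matrix $S$ vanishes and $I$ equals*
$$I_*=\sum_{k\in\mathbf Z^2}\operatorname{Cov}_{\theta_*}\big(\mathbf E_{\theta_*}(\beta'|Y),\ \mathbf E_{\theta_*}(\beta'\circ T_k|Y)\big). \tag{7}$$

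This contains Theorem 3 of [11]. In addition, the exceptional set does not depend on $\theta$, and the edge conditions need not be compatible with $y$.

### 3.3. Proof

#### 3.3.1. First Step: An Exact Formula

For an admissible $\theta$, define on $\mathscr A$ the matrix-valued function
$$g(A)=\sum_{k\in\mathbf Z^2}\operatorname{Cov}_A(\beta',\beta'\circ T_k)-E_A(\beta''). \tag{8}$$
Each term is continuous in $A$, and by (4) the $k$-th term is $O(\alpha^{|k|})$ uniformly in $A$. Hence $g$ is continuous, and the series in (5) converge absolutely.

Fix $n$ and put $H=\sum_{s\in D_{n+\gamma}}\beta\circ T_s$. This sum contains every nonzero $\lambda_C$ for which $C$ meets $D_n$, and its other terms depend only on coordinates outside $D_n$. So if the sets of $A$ are singletons outside $D_n$, we have $\mu_A=e^{-H}/Z(A)$, where $Z(A)=\sum_{x\in\Omega_A}e^{-H(x)}$. Differentiating this finite sum twice gives
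$$\begin{aligned}(\log Z(A))''&=\operatorname{Cov}_A(H',H')-E_A(H'')\\&=\sum_{s\in D_{n+\gamma}}\Big[\sum_{t\in D_{n+\gamma}}\operatorname{Cov}_A(\beta'\circ T_s,\beta'\circ T_t)-E_A(\beta''\circ T_s)\Big].\end{aligned}$$
For $t\notin D_{n+\gamma}$, the function $\beta'\circ T_t$ is constant on $\Omega_A$. The inner sum may therefore be extended to all of $\mathbf Z^2$ without changing it. By (2), the bracket is then exactly $g(T_sA)$.

Let $A^n$ and $B^n$ be the constraints that agree on $D_n$ with $\mathbf F$ and $\mathbf F(y)$ respectively, and impose the edge condition outside $D_n$. The likelihood equals $Z(B^n)/Z(A^n)$ for all values of the parameter. Therefore
$$L_{D_n}(\theta)=\frac1{|D_n|}\sum_{s\in D_{n+\gamma}}\big[g(T_sB^n)-g(T_sA^n)\big]. \tag{9}$$

#### 3.3.2. Second Step: Averaging

Let $\varphi$ be a local function on $F^{\mathbf Z^2}$. By Lemma 2 and (4), applied at $\theta_*$, the average $|D_n|^{-1}\sum_{s\in D_n}\varphi(T_sX)$ has variance $O(|D_n|^{-1})=O(n^{-2})$. This is summable in $n$, so the Chebyshev and Borel–Cantelli inequalities give, for $P_{\theta_*}$-almost every $x$,
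$$\frac1{|D_n|}\sum_{s\in D_n}\varphi(T_sx)\longrightarrow\mathbf E_{\theta_*}\varphi. \tag{10}$$
The local functions are spanned by countably many of them, so almost every $x$ satisfies (10) for all $\varphi$ at once. Fix such an $x$.

We claim that, for every continuous function $u$ on $\mathscr A$,
$$\frac1{|D_n|}\sum_{s\in D_{n+\gamma}}u(T_sB^n)\longrightarrow\mathbf E_{\theta_*}\,u(\mathbf F(Y)). \tag{11}$$
A continuous function on $\mathscr A$ is a uniform limit of local ones, so it is enough to treat a $D_m$-local $u$. In that case $u(T_sB^n)=u(\mathbf F(T_sy))$ for $s\in D_{n-m}$, and only $O(n)$ sites of $D_{n+\gamma}$ lie outside $D_{n-m}$. Since $u(\mathbf F(y))$ is a local function of $x$, (11) follows from (10).

When $b$ is constant, (11) says that the corresponding average of $u(T_sA^n)$ tends to $u(\mathbf F)$. Taking for $u$ the entries of $g$, we deduce from (9) that
$$L_{D_n}(\theta)\longrightarrow\mathbf E_{\theta_*}\,g(\mathbf F(Y))-g(\mathbf F).$$
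By (8) and Lemma 2, this limit is $-I(\theta,\theta_*)+S(\theta,\theta_*)$. The series may be integrated term by term because it converges uniformly.

Finally, let $\theta=\theta_*$. The two terms of (6) cancel, and (7) follows from (5) by the identity
$$\operatorname{Cov}(f,h)-\mathbf E\operatorname{Cov}(f,h|Y)=\operatorname{Cov}\big(\mathbf E(f|Y),\mathbf E(h|Y)\big).\qquad\square$$

### 3.4. Extensions and Remarks

1. In the proof of convergence, the law of the data enters only through (10). By the multiparameter ergodic theorem (Wiener [10]), (10) holds under any homogeneous ergodic law on $F^{\mathbf Z^2}$, Gibbsian or not. For admissible $\theta$, the limit $-I+S$ therefore remains valid for such data, with $\mathbf E_{\theta_*}$ replaced in (5) and (6) by the expectation under their law.

2. Condition (1) is used only to prove Lemma 1. What matters is that it involves the potential alone, so that it applies to all constraints at once. As in [11], nothing is claimed when (1) is replaced at $\theta$ by the weaker condition on Dobrushin's interdependence coefficients for the unconstrained field.
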